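# Machine Minimization with a Logarithmic Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In the machine minimization problem, each of $n$ jobs must run without interruption on one of its allowed time intervals, using as few machines as possible. The allowed intervals are either listed (the discrete version) or determined by a release date, a deadline and a processing time (the continuous version). Earlier work has mainly sought multiplicative guarantees. The best additive guarantee we know of comes from randomized rounding, which exceeds a fractional schedule of value $z$ by $O(\sqrt{z\log n}+\log n)$ machines.

We give a deterministic polynomial-time algorithm that uses at most $\mathtt{OPT}+\frac32\log_2 n+5$ machines in both versions. It also uses at most $\mathtt{OPT}+3\log_2(\Delta\cdot\mathtt{OPT})+15$ machines, where $\Delta$ is the ratio of the longest allowed interval to the shortest. The first bound is nearly best possible. The natural linear program has additive integrality gap at least $\frac12\log_2 n$, and under the Exponential Time Hypothesis no polynomial-time algorithm has additive error $o(\log n/\log\log n)$. The improvement is in the additive error; we do not improve the known approximation ratios when $\mathtt{OPT}=o(\log n)$.

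## 1 Introduction

An instance of machine minimization consists of a set $J$ of $n$ jobs and, for each job $j$, a family $\mathcal I(j)$ of *job intervals*. A schedule selects one interval from each family. Since interval graphs are perfect, the number of machines it needs is the largest number of selected intervals with a common point, and a greedy sweep assigns the jobs to that many machines. We write $\mathtt{OPT}$ for the minimum of this number.

In the *discrete* version, the input lists the families $\mathcal I(j)$. In the *continuous* version, job $j$ has a *window* $[r_j,d_j)$ and a processing time $p_j$, and $\mathcal I(j)$ contains every subinterval of the window of length $p_j$. Throughout, intervals are half-open and nonempty, input times are nonnegative integers written in binary, and $\log$ has base 2.

The randomized rounding method of Raghavan and Thompson [14] gives an $O(\log n/\log\log n)$-approximation for both versions. For the continuous version, Chuzhoy, Guha, Khanna and Naor [6] showed how to use $O(\mathtt{OPT}^2)$ machines, and deduced an $O(\sqrt{\log n/\log\log n})$-approximation. A constant factor was later announced and withdrawn [5]. Yaw [16] recently improved the ratio to $O((\log n/\log\log n)^{1/3})$. Stronger guarantees are known with faster machines [11] and for restricted processing times [13]. The discrete version is $\Omega(\log\log n)$-hard to approximate [7].

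We ask instead how many machines beyond $\mathtt{OPT}$ an efficient algorithm needs. Even a constant ratio allows $\Theta(\mathtt{OPT})$ extra machines. The approach of [6] to large values of $\mathtt{OPT}$ loses machines in two places. First, its discretization of a continuous instance only guarantees a fractional schedule of value $z\le 2\,\mathtt{OPT}+1$. Second, randomized rounding adds $O(\sqrt{z\log n}+\log n)$ machines, a term that can be polynomial in $n$. Much more is known when all windows are equal. That case is bin packing, for which Hoberg and Rothvoss [10] gave a randomized algorithm with additive error $O(\log\mathtt{OPT})$.

**Results and Techniques:** We show that a logarithmic additive error is attainable for arbitrary windows, and also for arbitrary lists of intervals. Let $\Delta$ be the ratio between the largest and smallest length of a job interval. Our main result (Theorem 2) is a deterministic polynomial-time algorithm, for both versions, that uses at most

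$$\mathtt{OPT}+\min\Big\{\tfrac32\log n+5,\ \ 3\log(\Delta\cdot\mathtt{OPT})+15\Big\}$$

machines. Its ratio is therefore at most $1+\varepsilon$ as soon as $\mathtt{OPT}\ge(\frac32\log n+5)/\varepsilon$. For constant $\Delta$ it uses $\mathtt{OPT}+O(1+\log\mathtt{OPT})$ machines, however many jobs there are. When $\mathtt{OPT}=o(\log n)$, the algorithm does not improve the worst-case ratios cited above. The first bound extends to jobs with different demands, with the error measured in units of the largest demand. It also gives a deterministic and elementary proof of the $O(\log\mathtt{OPT})$ bound for bin packing.

We prove two lower bounds, both valid for either version. The additive gap of the natural linear program is at least $\frac12\log(n+1)$, so our leading constant is within a factor of 3 of the best possible for this relaxation. Under the Exponential Time Hypothesis (ETH), every polynomial-time algorithm has additive error $\Omega(\log n/\log\log n)$. Under ETH, then, the additive approximability of machine minimization is determined up to a factor of $O(\log\log n)$.

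The rounding uses the fact that, as a point moves along the time line, each interval enters and leaves the load constraint only once. At a vertex of the linear program, this forces some constraint to involve at most two fractional variables, or two neighboring constraints to differ in at most three. In the second case we drop one of the two and let the other stand in for it. A suitable choice of which one to drop keeps the accumulated error logarithmic.

Rounding by dropping constraints goes back to Beck and Fiala [3]. The closest earlier argument is Bohus's logarithmic discrepancy bound for a constant number of permutations [4]. Our procedure adapts that idea to the order of the interval endpoints, in the presence of assignment constraints. Discrepancy of permutations was previously connected to bin packing in [8] and to broadcast scheduling in [2]. Assigning positions rather than bins to items is the idea behind the arc-flow model [15]. To avoid the loss from discretization, we use the standard multiplicative weights method [1].

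**Organization:** Section 2 sets up the linear program. Section 3 states the rounding theorem, derives the algorithmic results, and then proves the theorem. Sections 4 and 5 contain the lower bounds. The Appendix shows how to solve the linear program when it has exponential size.

## 2 Linear Programming Formulation

It costs nothing to give each job a rational *demand* $h_j\in(0,1]$. The *load* of a schedule at time $t$ is the total demand of the jobs running at $t$. Machine minimization is the case in which all demands are 1.

The next claim, with $\theta=0$, shows that integer starting times suffice in the continuous version. We use other values of $\theta$ in Section 5.

**Claim 1** *Consider a schedule of a continuous instance with real starting times $s_j$, and let $\theta\in[0,1)$. The starting times $\lceil s_j-\theta\rceil$ also define a schedule. A job runs at an integer time $i$ in the new schedule if and only if it runs at time $i+\theta$ in the old one.*

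**Proof:** We have $r_j-1<s_j-\theta\le d_j-p_j$, so $r_j\le\lceil s_j-\theta\rceil\le d_j-p_j$. Since $i$ and $p_j$ are integers, $i-p_j<\lceil s_j-\theta\rceil\le i$ is equivalent to $i-p_j<s_j-\theta\le i$. □

We may therefore assume that all job intervals have integer endpoints and lie in $[0,T)$, where $T\ge2$. A *fractional schedule* assigns a value $x(I,j)\ge0$ to every pair with $I\in\mathcal I(j)$, so that the values of each job sum to 1. Its load is

$$L_x(t)=\sum_{j\in J}\ \sum_{I\in\mathcal I(j):\,t\in I}h_j\,x(I,j).$$

The natural relaxation (LP), studied in [6], is

$$\min z$$

subject to

$$\sum_{I\in\mathcal I(j)}x(I,j)=1\qquad\forall j\in J \tag{1}$$

$$L_x(t)\le z\qquad\forall t\in\{0,\dots,T-1\} \tag{2}$$

$$x(I,j)\ge0\qquad\forall j\in J,\ I\in\mathcal I(j).$$

Let $z^*$ be its optimal value, so that $z^*\le\mathtt{OPT}$. The program can have exponentially many variables and constraints. The following lemma, proved in the Appendix, deals with this.

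**Lemma 1** *In either version, one can compute in deterministic polynomial time a fractional schedule $x$, given by the list of its nonzero entries, such that $L_x(t)\le z^*+\frac12$ for all $t$.*

## 3 The Rounding Procedure

Let $x$ be a fractional schedule, and let $E$ be the set of pairs $e=(I,j)$ with $x(I,j)>0$. We abbreviate $x(I,j)$ to $x_e$ and $h_j$ to $h_e$.

To obtain both of our bounds at once, we allow $E$ to be partitioned into nonempty sets, called *bundles*. Pairs of the same job may belong to different bundles. The *mass* of a bundle $B$ is $\mu_B=\sum_{e\in B}x_e$. For a schedule $y$ supported on $E$, let $L_{y,B}(t)$ be the part of $L_y(t)$ contributed by $B$.

**Theorem 1** *Given a rational fractional schedule $x$, with its support $E$ listed and partitioned into bundles, one can find in deterministic polynomial time an integral schedule $Y$ supported on $E$ such that, for every bundle $B$ and every time $t$,*

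$$L_{Y,B}(t)\le L_{x,B}(t)+\tfrac32\log\lceil2\mu_B\rceil+3 .$$

We postpone the proof to Section 3.1 and first derive the main result.

**Theorem 2** *For both versions of machine minimization, there is a deterministic polynomial-time algorithm that schedules all jobs on at most*

$$z^*+\min\Big\{\tfrac32\log n+5,\ \ 3\log(\Delta\cdot\mathtt{OPT})+15\Big\}$$

*machines, where $z^*\le\mathtt{OPT}$.*

**Proof:** Take $x$ from Lemma 1. We apply Theorem 1 to two partitions and return the better schedule.

The first partition has the single bundle $E$, of mass $n$. The resulting load is at most

$$z^*+\tfrac12+\tfrac32\log(2n)+3=z^*+\tfrac32\log n+5 .$$

For the second partition, let $P$ be the largest length of a job interval. Let $B_i$ consist of the pairs whose interval starts in $[iP,(i+1)P)$, and ignore empty sets $B_i$. These intervals lie in $[iP,(i+2)P)$ and have length at least $P/\Delta$. Integrating the load over this range gives

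$$\mu_{B_i}\cdot P/\Delta\le 2P\,(z^*+\tfrac12)\le3P\cdot\mathtt{OPT}.$$

Hence $\lceil2\mu_{B_i}\rceil\le7\Delta\cdot\mathtt{OPT}$. At most two bundles have an interval containing any given time. The load is therefore at most

$$z^*+\tfrac12+2\Big(\tfrac32\log(7\Delta\cdot\mathtt{OPT})+3\Big)\le z^*+3\log(\Delta\cdot\mathtt{OPT})+15.\qquad\square$$

**Corollary 1** *Suppose that the jobs have arbitrary positive rational demands, the largest being $h_{\max}$. In either version, one can find in deterministic polynomial time a schedule whose peak load exceeds the minimum by at most $(\frac32\log n+5)\,h_{\max}$.*

**Proof:** Divide the demands by $h_{\max}$. Then apply Lemma 1, and Theorem 1 with a single bundle. □

**Corollary 2** *There is a deterministic polynomial-time bin packing algorithm that uses at most $\mathtt{OPT}+3\log\mathtt{OPT}+5$ bins.*

**Proof:** Let the bins have capacity 1, and let $s\le\mathtt{OPT}$ be the total size of the items. If $s<2$, First Fit uses at most four bins.

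Otherwise, there are at most $s^2$ items of size at least $1/s$. View them as jobs with a common window, scale to integer data, and apply Theorem 2. This uses at most $\mathtt{OPT}+3\log s+5$ bins. Add the other items by First Fit. If this opens a new bin, then all bins but the last are filled beyond $1-1/s$. In that case there are at most $s/(1-1/s)+1\le s+3$ bins. □

### 3.1 Proof of Theorem 1

We first replace the time line of each bundle by a small number of cells. We then eliminate the constraints of these cells one at a time.

#### 3.1.1 The Cells

Fix a bundle $B$. For each $e\in B$, place weight $x_e$ on each of the two endpoints of its interval. The total weight is $2\mu_B$.

Let $g_0$ be the leftmost endpoint. As long as $g_i$ is not the rightmost endpoint, let $g_{i+1}$ be the first endpoint $g$ for which $(g_i,g]$ has weight at least 1. If there is no such $g$, let $g_{i+1}$ be the rightmost endpoint. The intervals $[g_i,g_{i+1})$ are the *cells* of $B$. Cells of different bundles are distinct objects, even if they overlap in time.

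For a cell $c$ of $B$, let $E_c$ be the set of pairs in $B$ whose interval meets $c$. For a vector $y$ indexed by $E$, put

$$y(c)=\sum_{e\in E_c}h_ey_e .$$

**Claim 2** *Bundle $B$ has at most $\lceil2\mu_B\rceil$ cells. If $c$ is one of them and $t\in c$, then $x(c)\le L_{x,B}(t)+1$, and $L_{y,B}(t)\le y(c)$ for every schedule $y$ supported on $E$.*

**Proof:** Suppose that there are $q$ cells. The first $q-1$ of the disjoint sets $(g_i,g_{i+1}]$ have weight at least 1 each, and $g_0$ has positive weight. So $q-1<2\mu_B$, which gives $q\le\lceil2\mu_B\rceil$.

An interval that meets $c$ but misses $t$ has an endpoint in the interior of $c$. By construction, this interior has weight less than 1. Since $h_e\le1$, the bound on $x(c)$ follows. The last inequality holds because every interval containing $t$ meets $c$. □

#### 3.1.2 The Elimination

The procedure maintains a set of *live* cells and a set of *remaining* pairs. They define the polytope $\Pi$ of all fractional schedules $y$ that are supported on the remaining pairs and satisfy

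$$y(c)=x(c)\qquad\text{for every live cell }c. \tag{3}$$

Each live cell $c$ represents a set $K(c)$ of cells of its bundle, and carries an error bound $\rho(c)$. Two live cells are *neighbors* if they belong to the same bundle and no live cell of that bundle lies between them.

> PROCEDURE ROUND
>
> **Input:** A fractional schedule $x$, its bundles, and their cells.
>
> Initially all pairs of $E$ remain, and every cell $c$ is live, with $K(c)=\{c\}$ and $\rho(c)=0$. While some cell is live, do:
>
> 1. Find a vertex $y$ of $\Pi$, and delete all pairs with $y_e=0$. Let $F=\{e:0<y_e<1\}$ and $F_c=F\cap E_c$.
>
> 2. If some live cell $c$ has $|F_c|\le2$, *retire* one such cell: it ceases to be live.
>
> 3. Otherwise, find neighbors $u,v$ with $|F_u\triangle F_v|\le3$. Define
> $$\delta(u,v)=\sum_{e\in F_u\setminus F_v}(1-y_e)+\sum_{e\in F_v\setminus F_u}y_e ,$$
> and define $\delta(v,u)$ symmetrically. Name the two cells so that $\rho(u)+\delta(u,v)\le\rho(v)+\delta(v,u)$. *Merge $u$ into $v$*: the cell $u$ ceases to be live, and
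> $$K(v):=K(v)\cup K(u),\qquad\rho(v):=\max\{\rho(v),\ \rho(u)+\delta(u,v)\}.$$
>
> **Output:** The integral schedule $Y$ obtained by selecting any one remaining pair of each job.

The polytope $\Pi$ is never empty. It initially contains $x$, and after each iteration it still contains the vertex used in that iteration. In particular, every job keeps at least one pair. We next check that Step 3 can be carried out.

**Claim 3** *If every live cell $c$ has $|F_c|\ge3$ in some iteration, then there are neighbors $u,v$ with $|F_u\triangle F_v|\le3$.*

**Proof:** Let $q\ge1$ be the number of live cells. Since $y$ is a vertex, the columns of the system (1), (3) indexed by $F$ are linearly independent. A job with a pair in $F$ has at least two such pairs. So these columns have nonzero entries in at most $|F|/2+q$ rows, and hence

$$q\ge|F|/2. \tag{4}$$

Suppose that the claim fails. Consider a bundle $B$ with live cells $c_1,\dots,c_m$ from left to right, where $m\ge1$, and form the sequence

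$$\emptyset,\ F_{c_1},\ \dots,\ F_{c_m},\ \emptyset .$$

The cells met by an interval are consecutive, so each element of $F\cap B$ enters this sequence at most once and leaves it at most once. The symmetric differences of consecutive terms therefore have total size at most $2|F\cap B|$. By assumption, their total size is at least $3+4(m-1)+3=4m+2$. Thus $m<|F\cap B|/2$.

Summing over the bundles that have live cells gives $q<|F|/2$, contradicting (4). □

Each iteration removes one live cell, so there are at most $2|E|$ iterations. The equations defining $\Pi$ always come from one fixed system with polynomial encoding length. The vertices, and the numbers $\delta$ and $\rho$, thus have polynomial encoding length, and the procedure runs in polynomial time.

#### 3.1.3 The Error

**Claim 4** *Throughout the procedure, every live cell $c$ satisfies $\rho(c)\le\frac32\log|K(c)|$.*

**Proof:** This holds initially. Suppose that $u$ is merged into $v$, and let $a=|K(u)|$ and $b=|K(v)|$ before the merge. The two sets are disjoint, so their union has size $a+b$.

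We have $\delta(u,v)+\delta(v,u)=|F_u\triangle F_v|\le3$. By the naming of the two cells, $\rho(u)+\delta(u,v)$ is at most the average of itself and $\rho(v)+\delta(v,u)$. Therefore

$$\rho(u)+\delta(u,v)\le\frac{\rho(u)+\rho(v)+3}{2}\le\tfrac32\log\big(2\sqrt{ab}\big)\le\tfrac32\log(a+b).$$

The old value of $\rho(v)$ satisfies the same bound. □

Define the *excess* of a cell by $\xi(c)=Y(c)-x(c)$, where $Y$ is the final output.

**Claim 5** *Throughout the procedure, $\xi(c')\le\xi(c)+\rho(c)$ for every live cell $c$ and every $c'\in K(c)$. Moreover, $\xi(c)\le2$ for every cell $c$ that is retired.*

**Proof:** Consider an iteration, with vertex $y$. If $y_e=0$, then $e$ is deleted now or was deleted earlier, so $Y_e=0$. If $y_e=1$, then $e$ is the only pair of its job that remains after Step 1, so $Y_e=1$. Thus $Y$ and $y$ agree outside $F$. By (3), every cell $c$ that is live at the start of the iteration satisfies

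$$\xi(c)=\sum_{e\in F_c}h_e(Y_e-y_e). \tag{5}$$

Since $0<h_e\le1$, the term of $e$ lies between $-y_e$ and $1-y_e$. If $c$ is retired, there are at most two terms, and so $\xi(c)\le2$.

The first assertion holds initially, and only a merge can affect it. When $u$ is merged into $v$, the terms of $F_u\cap F_v$ cancel in $\xi(u)-\xi(v)$. So (5) gives $\xi(u)\le\xi(v)+\delta(u,v)$. For $c'\in K(u)$ we obtain

$$\xi(c')\le\xi(u)+\rho(u)\le\xi(v)+\rho(u)+\delta(u,v).$$

The new value of $\rho(v)$ is at least $\rho(u)+\delta(u,v)$ and at least its old value. The assertion is therefore preserved. □

At the end no cell is live. So every cell $c'$ of a bundle $B$ belonged to $K(c)$, for some cell $c$ of $B$, at the moment when $c$ was retired. Claims 2, 4 and 5 give

$$\xi(c')\le2+\tfrac32\log\lceil2\mu_B\rceil .$$

For $t\in c'$, Claim 2 now yields

$$L_{Y,B}(t)\le Y(c')=x(c')+\xi(c')\le L_{x,B}(t)+3+\tfrac32\log\lceil2\mu_B\rceil .$$

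If $t$ lies in no cell of $B$, then $L_{Y,B}(t)=0$. This proves Theorem 1. □

## 4 Integrality Gap

The following example is a binary variant of the nested construction in [6]. From here until the Appendix, all demands are 1.

**Theorem 3** *For every $D\ge1$, both versions have an instance with $n=2^D-1$ jobs and $\Delta=4^{D-1}$ for which $\mathtt{OPT}\ge D$ and $z^*\le D/2$. In particular, $\mathtt{OPT}-z^*\ge\frac12\log(n+1)\ge\frac14\log\Delta$.*

**Proof:** We define a continuous instance $J_D$. It has a *root* job with processing time $p=4^{D-1}$ and window $[0,2p)$. If $D>1$, it also has two translated copies of $J_{D-1}$, occupying $[p/2,p)$ and $[p,3p/2)$.

Give every job the value $\frac12$ on each half of its window. Every time lies in at most $D$ windows, so $z^*\le D/2$.

In an integral schedule, the root runs on $[s,s+p)$ for some $s\in[0,p]$. It covers the first copy if $s\le p/2$, and the second copy otherwise. By induction, some time has load at least $D$.

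For the discrete version, allow each job only the two halves of its window. □

By Theorems 2 and 3, the largest additive gap of (LP) over instances with at most $n$ jobs is $\Theta(\log n)$.

## 5 Hardness of Approximation

Deciding whether a continuous instance fits on one machine is strongly NP-complete [9, Problem SS1]. We amplify this by nesting copies of such an instance, following the layered pattern used in [6, 7]. From ETH [12] we use only that 3SAT on $\nu$ variables has no $2^{o(\nu)}$-time algorithm.

**Theorem 4** *The following hold for both versions.*

1. *For every fixed $k\ge1$, it is NP-hard to distinguish $\mathtt{OPT}\le k$ from $\mathtt{OPT}\ge2k$.*
2. *Under ETH, there is a constant $\gamma>0$ such that no deterministic polynomial-time algorithm uses at most $\mathtt{OPT}+\gamma\log n/\log\log n$ machines on all instances with $n$ sufficiently large.*

**Proof:** Let $A$ be a continuous instance with $N\ge1$ jobs, whose windows lie in $[0,H)$ for an integer $H$. Divide $[0,H)$ into $M=H(N+1)$ *slots* of length $1/(N+1)$.

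We first show that if $A$ does not fit on one machine, then in every schedule of $A$, even with real starting times, two jobs cover a common slot. One of the $N+1$ slots of $[0,1)$ contains the fractional part of no starting time. Let $\theta$ be its left endpoint. By Claim 1 and the assumption on $A$, two jobs run at time $i+\theta$ for some integer $i$. Processing times are integers, so no job ends in the slot that begins at $i+\theta$. Both jobs therefore cover this slot.

Now define instances $A_k$ on $[0,M^k)$. The instance $A_0$ is empty. To form $A_{k+1}$, stretch $A$ by the factor $(N+1)M^k$, so that each slot has length $M^k$, and put a copy of $A_k$ in every slot. The instance $A_k$ has integer data, and its number of jobs is

$$n=N(1+M+\dots+M^{k-1}),\qquad\text{so}\qquad k\le n\le M^k .$$

If $A$ fits on one machine, then $A_k$ fits on $k$ machines, one for each layer. Otherwise, in every schedule of $A_{k+1}$, two jobs of the top layer cover a whole copy of $A_k$. By induction, $A_k$ then needs at least $2k$ machines.

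To obtain a discrete instance, allow each job only the at most $H$ intervals that correspond to integer starting times in $A$. The upper bound survives by Claim 1, and restricting the intervals cannot weaken the lower bound.

By strong NP-completeness, a 3SAT formula on $\nu\ge2$ variables reduces to an instance $A$ with $M\le\nu^c$, for an absolute constant $c\ge1$. For fixed $k$, the instance $A_k$ has polynomial size. This proves the first part.

For the second part, take $k=\lceil\sqrt\nu\,\rceil$ and $\gamma=1/(3c)$. Then $\log n\le ck\log\nu$. The function $\lambda/\log\lambda$ is increasing for large $\lambda$, so for large $\nu$,

$$\frac{\log n}{\log\log n}\le\frac{ck\log\nu}{\log(ck\log\nu)}\le2ck .$$

An algorithm as in the statement would have error less than $k$ on $A_k$. It would use fewer than $2k$ machines exactly when the formula is satisfiable. This decides 3SAT in time $2^{O(\sqrt\nu\log\nu)}$, contradicting ETH. □

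The first part shows that the dependence on $n$ or $\Delta$ in Theorem 2 cannot simply be removed. Unlike bin packing, machine minimization admits no polynomial-time guarantee of the form $\mathtt{OPT}+o(\mathtt{OPT})$ unless P = NP.

## A Solving the Linear Program Efficiently

We run multiplicative weights [1] over all $T$ time points and store the weights implicitly.

**Proof of Lemma 1:** Put $\eta=1/(4n^2)$ and $R=16n^2\lceil\log T\rceil$. Start with $w_0(t)=1$ for $t=0,\dots,T-1$. In round $i=1,\dots,R$, each job $j$ selects an interval $I\in\mathcal I(j)$ minimizing $\sum_{t\in I}w_{i-1}(t)$. Let $\ell_i(t)\le n$ be the load of the resulting schedule, and set

$$w_i(t)=w_{i-1}(t)\,\big(1+\eta\,\ell_i(t)\big).$$

The output $x$ is the average of the $R$ schedules. It has at most $nR$ nonzero entries.

Let $x^*$ be an optimal solution of (LP). Since every job selects a cheapest interval,

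$$\sum_tw_{i-1}(t)\,\ell_i(t)\le\sum_tw_{i-1}(t)\,L_{x^*}(t)\le z^*\sum_tw_{i-1}(t).$$

The total weight thus grows by a factor of at most $1+\eta z^*$ per round. For every $t$ this gives

$$\ln w_R(t)\le\ln T+\eta Rz^*.$$

On the other hand, $\ln(1+a)\ge a-a^2$ for $a\ge0$, so

$$\ln w_R(t)\ge\eta R\,L_x(t)-R\eta^2n^2 .$$

Together these yield

$$L_x(t)\le z^*+\eta n^2+\frac{\ln T}{\eta R}\le z^*+\tfrac12 .$$

All endpoints are integers, so the bound also holds at nonintegral times.

It remains to implement a round. Each $w_i$ is a step function whose breakpoints are endpoints of previously selected intervals. It has at most $2nR$ breakpoints, and its values are rationals of polynomial encoding length. The weight of any interval can therefore be computed in polynomial time.

In the discrete version, we try every listed interval. In the continuous version, the weight of $[s,s+p_j)$ is a piecewise linear function of $s$. Its slope changes only when $s$ or $s+p_j$ is a breakpoint. The minimum over $[r_j,d_j-p_j]$ is thus attained at one of these points or at an end of the range. These are $O(nR)$ integer candidates, and we try them all. □
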